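# Recursive Monte Carlo: Relative-Error Guessing Numbers for Smoothed Ambiguous Grammars and Smooth Blackbox Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guessing number of a password is its position when all passwords are sorted by their probability under a cracking model. Monte Carlo methods certify this number up to an additive error proportional to the inverse of the password's probability. For strong passwords that error can be exponentially larger than the guessing number. Dynamic programming avoids the problem when each password has one derivation, but for hidden Markov models and ambiguous grammars even finding the first guess is NP-hard.**

We give a randomized $(1+\epsilon)$-approximation for the guessing number of every password under an arbitrarily ambiguous probabilistic context-free grammar, in Chomsky normal form and with finite expected derivation size. Suppose that each nonterminal generates some string with probability at least $\kappa$. Then the running time is polynomial in $1/\kappa$, $1/\epsilon$, the grammar size, the expected derivation size and the password length. Every fixed grammar of this kind has $\kappa>0$, and smoothing enforces an explicit $\kappa$. We obtain the same accuracy from evaluation queries alone for blackbox models whose probabilities multiply under concatenation up to a known factor $K$, at a cost polynomial in $K$. Polynomial dependence on $K$ is necessary, and so is polynomial dependence on $1/\kappa$ under the randomized Exponential Time Hypothesis. For both classes we bound the attacker's entire guessing curve to within a factor $1+\epsilon$ in the guessing budget.

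***Index Terms*—Monte Carlo Estimation, Password Cracking Models, Approximate Counting**

## 1. Introduction

A defender who knows the attacker's cracking model would like to know how long a password $x$ will survive. If the attacker checks passwords in decreasing order of probability, the answer is the guessing number $G(x)$. This number is used in strength meters, in comparisons of password policies and in choosing hashing costs. It is often far too large to find by running the attack.

Dell'Amico and Filippone [10] estimate $G(x)$ from samples of the model, and Confident Monte Carlo [14] adds rigorous confidence intervals. For a password of probability $p_x$, the two-sided interval obtained from $k$ samples has width of order $1/(p_x\sqrt k)$. This is informative when $G(x)$ is comparable to $1/p_x$, but it deteriorates for strong passwords. The same paper shows that every blackbox estimator fails on some model [14, Section 3.1.3], and asks what smoothing does to the rigorous analysis of password models [14, Appendix A.2].

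One could instead use the model's structure. When each password has one derivation, computing a guessing number amounts to counting short paths in a graph, which can be done approximately. Many natural models are *ambiguous*, however. A password may split into dictionary words in several ways, come from several components of a mixture, or be emitted along many hidden state sequences. Its probability is then a sum over as many as exponentially many derivations. We must count the distinct strings for which this sum exceeds a threshold, and in general it is NP-hard to decide whether there is even one.

We show that this hardness disappears as soon as each component of the grammar has one reasonably likely string.

### 1.1. Contributions

First, we approximate the guessing number of *every* password, in true probability order, for arbitrarily ambiguous grammars of finite expected derivation size (Theorem 3). The cost is polynomial in the natural size parameters and in $1/\kappa$, where each nonterminal must generate some string with probability at least $\kappa$. It depends on $1/p_x$ only through its logarithm. Consequently every fixed grammar of this kind admits a fully polynomial randomized approximation scheme (FPRAS), and so do smoothed grammars given as input, at a cost polynomial in the inverse smoothing rate (Corollary 4). Under the same assumptions the attacker can list guesses in exact order with polynomial delay (Theorem 6).

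Second, we obtain relative error in the blackbox setting when probabilities multiply under concatenation up to a known factor $K$ (Theorem 7). This covers neural models with fading memory and a stopping probability bounded away from zero. The estimator needs neither a sampler nor exact normalization.

Third, we show that both parameters are needed. The blackbox problem requires $\Omega(\sqrt K)$ queries. The grammar problem requires time $\kappa^{-\Omega(1)}$ under the randomized Exponential Time Hypothesis (Theorems 1 and 2).

Finally, for both classes we derive confidence bands for the whole guessing curve (Theorem 8).

Our results are theoretical. We have not optimized the polynomials and we report no experiments. The blackbox result does not cover arbitrary Transformers.

### 1.2. Related Work

**Password Strength Estimation.** Standard cracking models include grammars [23], [24], Markov models [16], [21] and neural networks [19]. Sampling estimators [10], [14], [22] apply to all of them, but give no polynomial-time relative guarantee for every password. Dynamic programming has been used to rank passwords in Markov and product models [8], [21]. Approximation schemes for counting knapsack solutions [12] and short paths [20] give relative error for such unambiguous models. Asymptotic approximations of guessing numbers are studied in [3].

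**Ambiguous Models.** Finding the most probable string is NP-hard [5], [15], although for automata it can be found in time polynomial in the inverse of its probability [9]. There is an FPRAS for the number of strings of a given length accepted by a nondeterministic automaton [1] or generated by a context-free grammar [18]; see [25] for a recent simplification. There are also FPRASs for the total variation distance between latent-variable models that share a tree structure [4]. To our knowledge, no earlier polynomial-time method approximates ranks in probability order for ambiguous grammars.

**Sources of Our Techniques.** We take from Meel and de Colnet [18] the bottom-up reuse of samples and the analysis of covariances through common subtrees. Sampling in inverse proportion to rank appears in the work of Cohen [7]. Threshold resampling [11] and variance bounds under mixing conditions [6] are standard for particle filters. Lemma 1 is a quantitative relative of the pumping lemma [2]. We add three ingredients: sampling rates based on a *soft* guessing number, a truncation argument that controls the variance when derivation probabilities add up, and a proof that soft and true guessing numbers are polynomially related.

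## 2. Background

**Guessing Numbers and Curves.** Passwords are nonempty strings over an alphabet $\Sigma$ of size $\sigma$. A model $M$ assigns probability $p_y$ to the password $y$. Write $y\preceq x$ if $p_y>p_x$, or if $p_y=p_x$ and $y$ is lexicographically at most $x$. Set
$$G(x):=|\{y:y\preceq x\}|$$
when $p_x>0$, and $G(x):=\infty$ otherwise. Let $G_n(x)$ count only those $y\preceq x$ with $|y|\le n$. As in [14], $\lambda_{M,B,D}$ is the fraction of a dataset $D$ with guessing number at most $B$, and $\lambda_{M,B}$ is the corresponding probability under the user distribution $\mathcal P$.

**Probabilistic Grammars.** A PCFG $M$ has $m$ nonterminals, including a start symbol $S$. We always assume Chomsky normal form: rules have the form $A\to BC$ or $A\to a$. The rules for each $A$ have positive rational probabilities summing to one, and $|M|$ is the bit length of the grammar.

The weight $w(T)$ of a derivation tree is the product of its rule probabilities. Let $p_A(u)$ be the total weight of trees from $A$ with yield $u$, so that $p_y=p_S(y)$ and $\sum_u p_A(u)\le1$. The inside algorithm computes $p_A(u)$ in polynomial time. Hidden Markov models with a stopping rule are the right-linear special case.

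We say that $M$ has *expected size at most $L$* if a random derivation from any nonterminal has at most $L$ nonterminal nodes in expectation.

**Anchors and Smoothing.** We call $M$ *$\kappa$-anchored* if every nonterminal $A$ has a string $d_A$, its anchor, with $p_A(d_A)\ge\kappa$. This places no restriction on ambiguity or on how small individual rule probabilities can be. Our algorithms receive $L$ and $\kappa$ with the grammar.

The *$\eta$-smoothing* of $M$ lets each nonterminal emit a uniformly random character with probability $\eta$, and use its original rules otherwise. The result is $(\eta/\sigma)$-anchored. Smoothing only prunes the random derivation, so the expected size stays at most $L$, and the distribution moves by at most $\eta L$ in total variation. It can change individual guessing numbers, and statements about a smoothed model refer to that model's own order.

**Smooth Blackbox Models.** Here we can only query positive rational scores $p_y$ for $1\le|y|\le n$, where $\sum_y p_y\le1$. The model is *$K$-smooth* if
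$$p_up_v/K\le p_{uv}\le Kp_up_v\qquad\text{for all nonempty }u,v\text{ with }|uv|\le n.$$

For example, consider a next-character model $P$ that stops with probability at least $\eta$ after every prefix. Suppose that its memory fades, in the sense that
$$|\ln P(c\mid uv)-\ln P(c\mid v)|\le\Delta_{|v|}$$
for all strings $u,v$ and all symbols $c$, including the stop symbol. Put $\Delta=\sum_{j=0}^n\Delta_j$. Multiplying conditional probabilities gives $p_{uv}/(p_up_v)\in[e^{-\Delta},e^{\Delta}/\eta]$, so we may take $K=e^\Delta/\eta$. This is polynomial in $n$ and $1/\eta$ even when $\Delta_j$ decays only like $1/(j+1)$.

## 3. Limitations of Strength Estimation

### 3.1. Sampling Fails on a Fixed Smooth Model

**The Model:** Let $S\to0S\mid1S\mid0\mid1$, each with probability $1/4$, so that $p_y=4^{-|y|}$. In normal form this grammar is $1/4$-anchored with $L=3$. It is also $1$-smooth.

**Actual Guessing Number:** A password $x$ of length $\ell$ has $2^\ell-1\le G(x)<2^{\ell+1}$.

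**Analysis:** Let $4$ divide $\ell$. With probability at least $1-k2^{-\ell/4}$, none of $k$ samples is longer than $\ell/4$. The estimator of [10] averages terms that are at most the inverse probabilities of the samples, so it then returns at most $2^{\ell/2}$. The two-sided interval of [14] has width of order $G(x)^2/\sqrt k$. Thus our assumptions do not by themselves repair the existing estimators.

### 3.2. Grammars Without Good Anchors

The randomized Exponential Time Hypothesis (cf. [13]) states that, for some $c>0$, no bounded-error algorithm solves 3SAT on $v$ variables in time $O(2^{cv})$. The following reduction is in the style of [5], [15].

**Theorem 1.** *Under this hypothesis there is $c_0>0$ such that no algorithm running in time $\mathrm{poly}(|M|,L,|x|)\cdot\kappa^{-c_0}$ estimates $G(x)$ with relative error $1/4$ and success probability $2/3$. This holds even for hidden Markov models.*

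**The Model:** Take a formula with $v$ variables and $r$ clauses, each on three distinct variables. Define $q$ by $q/(1-q)=(r-\frac12)/(7r2^{v-3})$. With probability $q$ the model outputs a special symbol $\#$. Otherwise it picks a uniform clause and outputs a uniform assignment satisfying that clause. This is a right-linear grammar of polynomial size, with $L\le2v$ and $\kappa=1/(2^v+1)$.

**Actual Guessing Number:** An assignment satisfying $j$ clauses has probability $(1-q)j/(7r2^{v-3})$. This exceeds $q$ if $j=r$ and is below $q$ otherwise. So $G(\#)\ge2$ if the formula is satisfiable, and $G(\#)=1$ if it is not.

**Analysis:** An estimate with relative error $1/4$ separates these cases. It would solve 3SAT in time $\mathrm{poly}(v)2^{c_0v}$, which is impossible for $c_0<c$. □

### 3.3. Blackbox Models Without Good Smoothness

We adapt the hidden-mass argument of [14].

**Theorem 2.** *Estimating guessing numbers within a factor $2$, with probability $2/3$, for all $K$-smooth binary models with $n=O(\log K)$ requires $\Omega(\sqrt K)$ queries. This holds even if samples from the normalized model are also allowed as queries.*

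**The Model:** For $j\ge1$ let $\ell=j+6$ and $n=2j+9$. The base model has $p_y=4^{-|y|}/2$. For a secret $z\in\{0,1\}^j$, a second model multiplies by $4^{j+4}$ the score of each length-$n$ string beginning with $z$. The added mass is at most $2^{-j-2}$. Both models are $K$-smooth for $K=2\cdot4^{j+4}$.

**Actual Guessing Number:** Let $|x|=\ell$. In the base model $G(x)<2^{\ell+1}$. In the second model all $2^{\ell+3}$ modified strings precede $x$.

**Analysis:** Choose $z$ uniformly and couple the two executions. Each evaluation made in the base execution hits a modified string with probability at most $2^{-j}$. Each sample can be coupled to differ with probability at most $2^{-j}$. A factor-$2$ estimate distinguishes the models, so it needs at least $2^j/3$ queries. □

## 4. Theoretical Bounds on Guessing Number

### 4.1. Upper/Lower Bounds for Ambiguous Grammars

**Theorem 3.** *Let $M$ be a $\kappa$-anchored PCFG of expected size at most $L$, and let $q,\epsilon,\delta\in(0,1)$. A randomized algorithm builds a table in time*
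$$\mathrm{poly}\big(|M|,\,L,\,1/\kappa,\,\log(1/q),\,1/\epsilon,\,\log(1/\delta)\big).$$
*For any $x$ with $p_x\ge q$, the table yields numbers $\mathsf{LB}(x)$ and $\mathsf{UB}(x)$ within the same time bound. With probability at least $1-\delta$, simultaneously for all such $x$,*
$$\mathsf{LB}(x)\le G(x)\le\mathsf{UB}(x)\le(1+\epsilon)\,\mathsf{LB}(x).$$

A derivation of $x$ uses $2|x|-1$ rules, so $\log_2(1/p_x)\le2|x||M|$ whenever $p_x>0$. Taking $q=p_x$ gives the following.

**Corollary 4.** *For every fixed PCFG of finite expected size, the guessing number of a password of positive probability has an FPRAS. The degree of the polynomial does not depend on the grammar. For the $\eta$-smoothing of an input grammar of expected size at most $L$, the time is $\mathrm{poly}(|M|,L,|x|,1/\eta,1/\epsilon,\log(1/\delta))$.*

The proof of Theorem 3 has two parts. We first estimate $G(x)$ for any grammar, with an error governed by a soft version of the guessing number. We then use the anchors to compare the soft and true guessing numbers. Appendix B combines the two parts.

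### 4.2. Recursive Monte Carlo

Fix a length bound $n$, and define
$$\varphi(a):=\min(1,a)^2,\qquad R(x):=\sum_{|y|\le n}\varphi(p_y/p_x),\qquad H:=1+n\ln(\sigma+1).$$
We call $R(x)$ the *soft guessing number*. It counts every password preceding $x$ in full and gives partial credit to later ones.

**Theorem 5.** *For any PCFG $M$, any $n$ and any $\epsilon,\delta\in(0,1)$, one can build in time $\mathrm{poly}(|M|,n,1/\epsilon,\log(1/\delta))$ an estimator $\hat G$, evaluable within the same time bound, with the following property. With probability at least $1-\delta$, every $x$ with $|x|\le n$ and $p_x>0$ satisfies*
$$|\hat G(x)-G_n(x)|\le\epsilon\sqrt{G_n(x)R(x)}.$$

The formal proof is in Appendix A. The algorithm keeps a short weighted list of derivations for each nonterminal and each range of positions. It forms longer derivations by joining shorter ones, and then discards most of them at random. A substring is retained at a rate inversely proportional to its own soft guessing number. These rates sum to at most a harmonic number, so a list of polynomial size represents every level of rarity.

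The variance is small for the following reason. If a substring $u$ can be completed to many likely passwords, then so can every substring more probable than $u$. Hence a substring of rank $j$ accounts for at most about a $1/j$ share of the total. The function $\varphi$ keeps this argument valid when a password's probability is spread over many derivations.

### 4.3. Anchors Control the Soft Guessing Number

For $t\ge1$, call a string $u$ of length at most $n$ *$t$-popular* if $p_A(u)\ge1/t$ for some $A$. There are at most $mt$ such strings. Let $F_t$ consist of all single characters and all concatenations of two $t$-popular strings, so that $|F_t|\le\sigma+m^2t^2$.

**Lemma 1.** Let $M$ be $\kappa$-anchored, let $b\ge1$ and put $t=bmn^2/\kappa$. Every $y$ with $|y|\le n$ and $0<p_y<1/t$ can be written as $y=vuv'$ with $u\in F_t$ so that, for some $A$, the string $y'=vd_Av'$ satisfies $p_{y'}>b\,p_y$.

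Thus every unlikely password can be made more likely by an edit with a short description. This prevents a large number of passwords from sitting just below any threshold.

**Lemma 2.** Let $M$ be $\kappa$-anchored and put $\Lambda=3\sigma m^5n^5/\kappa^2$. For every $x$ with $p_x>0$ and every $b\ge1$,
$$|\{y:|y|\le n,\ p_y\ge p_x/b\}|\le\Lambda b^2G(x).$$
Consequently $R(x)\le\Lambda H\,G(x)$.

Both lemmas are proved in Appendix B. The factor $b^2$ is the reason for the square in $\varphi$.

When the anchors are single characters, as they are after smoothing, the edit never lengthens a password. In that case the same proofs give Theorem 3 for an attacker restricted to length at most $n$, with $G_n$ in place of $G$ and $n$ in place of $L$.

Lemma 1 also shows that the attack we are analyzing can be carried out.

**Theorem 6.** *For a $\kappa$-anchored PCFG of expected size at most $L$, a deterministic algorithm lists all passwords with $p_y\ge q$ in exact guessing order, with delay $\mathrm{poly}(|M|,L,1/\kappa,\log(1/q))$. Its memory grows with the number of guesses.*

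### 4.4. Upper/Lower Bounds for Blackbox Models

**Theorem 7.** *Given $K$ and evaluation access to a $K$-smooth model, a randomized algorithm produces bounds such that, with probability at least $1-\delta$, every password $x$ of length at most $n$ satisfies*
$$\mathsf{LB}(x)\le G(x)\le\mathsf{UB}(x)\le(1+\epsilon)\,\mathsf{LB}(x).$$
*Preprocessing and each lookup use $\mathrm{poly}(\sigma,n,K,1/\epsilon,\log(1/\delta))$ queries and arithmetic operations.*

The proof is in Appendix C. Prefixes take the place of derivations, and smoothness lets us exchange one prefix for another. The value $K$ is a promise that the algorithm does not verify.

## 5. Theoretical Bounds on Fraction of Cracked Passwords

### 5.1. The Entire Guessing Curve

Given a dataset $D$, apply Theorem 7, or apply Theorem 3 with $q$ at most the smallest positive probability in $D$. Set both bounds to $\infty$ for passwords that the model cannot generate. Let $\hat\lambda^{lb}_B$ be the fraction of $D$ with $\mathsf{UB}(x)\le B$, and let $\hat\lambda^{ub}_B$ be the fraction with $\mathsf{LB}(x)\le B$.

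**Theorem 8.** *Under the assumptions of Theorem 3 or Theorem 7, with probability at least $1-\delta$, every budget $B$ satisfies*
$$\lambda_{M,B/(1+\epsilon),D}\le\hat\lambda^{lb}_B\le\lambda_{M,B,D}\le\hat\lambda^{ub}_B\le\lambda_{M,(1+\epsilon)B,D}.$$
*Suppose also that $D$ is sampled iid from $\mathcal P$, independently of $M$, and let $\gamma>0$. Then with probability at least $1-\delta-2e^{-2|D|\gamma^2}$, every $B$ satisfies $\hat\lambda^{lb}_B-\gamma\le\lambda_{M,B}\le\hat\lambda^{ub}_B+\gamma$.*

*Proof.* The first claim follows by applying $G/(1+\epsilon)\le\mathsf{LB}\le G\le\mathsf{UB}\le(1+\epsilon)G$ to each password in $D$. For the second, $B\mapsto\lambda_{M,B,D}$ is the empirical distribution function of the guessing numbers. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], it differs from $\lambda_{M,B}$ by more than $\gamma$ at some $B$ with probability at most $2e^{-2|D|\gamma^2}$. □

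### 5.2. Password Composition Policies

Suppose that the attacker skips guesses violating an efficiently testable policy $\mathbb C$. Let $G^{\mathbb C}(x)$ count the compliant passwords $y\preceq x$. Our proofs apply to their indicator function and give error at most $\epsilon\sqrt{G^{\mathbb C}(x)R(x)}$. Theorems 3 and 7 therefore extend to every $x$ with $G^{\mathbb C}(x)\ge\beta G(x)$, at an additional cost polynomial in $1/\beta$.

## 6. Conclusion

Guessing numbers of ambiguous grammars are hard to approximate in general. For grammars of bounded expected size, they become tractable for every password once each nonterminal has one reasonably likely string, and smoothing supplies such strings. A multiplicativity condition plays the same role for blackbox models. In both settings the cost is polynomial in the relevant parameter, and our lower bounds show that this is the right form of dependence. It remains open to make these estimators practical and to find conditions that can be certified for trained Transformers.

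## Appendix A. Complete Proof of Theorem 5

We use two elementary properties of the nondecreasing function $\varphi$:
$$\varphi(a)\varphi(b)\le\varphi(ab),\qquad\varphi(a/\theta)\le\theta^{-2}\varphi(a)\quad(0<\theta\le1).\tag{1}$$
Tossing a coin with a given rational bias counts as one step.

### A.1. A Single Run

An *item* is a triple $I=(A,i,j)$ with $1\le i\le j\le n$. Its *span* is $[i,j]$. There are at most $mn^2$ items. A *tree for $I$* is a derivation from $A$ occupying this span, with each node labelled by its item. By the normal form, a tree has at most one node with any given span. A *subtree* consists of a node and all its descendants.

Let $p_I$ be the restriction of $p_A$ to strings of length $j-i+1$, and put
$$R_I(z):=\sum_u\varphi(p_I(u)/z).$$
A function $s_I$ is a *valid score* if
$$1\le s_I(u)R_I(p_I(u))\le6\qquad\text{whenever }p_I(u)>0.$$
The $r$th most probable string $u$ has $R_I(p_I(u))\ge r$. Hence a valid score sums to at most $6H$ over the support of $p_I$.

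A run has a target item $I$ and a parameter $N\ge1$, and uses fixed scores for all shorter items. It processes the items $J$ whose span is strictly contained in that of $I$, in order of increasing length.

1. **Form candidates.** A tree consisting of one terminal rule receives $Y(T)=1$. A tree obtained by applying a binary rule to surviving trees $T_1,T_2$ receives $Y(T)=X(T_1)X(T_2)$.
2. **Compute rates.** A tree $T$ for $J$ with yield $u$ has rate
$$\pi(T):=N\,s_J(u)\,w(T)/p_J(u).$$
3. **Resample.** If $\pi(T)Y(T)\ge1$, set $X(T)=Y(T)$. Otherwise set $X(T)=1/\pi(T)$ with probability $\pi(T)Y(T)$, and $X(T)=0$ with the remaining probability. The tree *survives* if $X(T)>0$.

For the target $I$ we perform only step 1, and output the sparse weights
$$W(y):=\sum_{T\text{ for }I\text{ with yield }y}Y(T)\,w(T)/p_I(y).$$

For the analysis, give every tree its own independent coin, and let $X=Y=0$ for trees that are never formed. Averaging over the coin of $T$ alone gives
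$$\mathbb E[X(T)\mid\text{other coins}]=Y(T),\qquad\mathbb E[X(T)^2\mid\text{other coins}]\le Y(T)^2+Y(T)/\pi(T).\tag{2}$$
Trees with disjoint spans depend on disjoint sets of coins. By induction, $\mathbb EX(T)=\mathbb EY(T)=1$.

It follows that $T$ survives with probability at most $\pi(T)$. With valid scores, each item therefore has at most $6NH$ survivors in expectation. The two lists joined by a binary rule are independent, so the expected total number of candidates is at most $Q:=|M|n^3(6NH)^2$.

### A.2. Covariances

A *forest* is a set of trees with pairwise disjoint spans. For a forest $C$ write $X(C)=\prod_{U\in C}X(U)$ and $\pi(C)=\prod_{U\in C}\pi(U)$.

**Lemma 3.** For trees $T,T'$ for $I$, we have $\mathbb E[Y(T)Y(T')]\le\sum_C1/\pi(C)$. The sum is over all forests, including the empty one, whose members are proper subtrees of both $T$ and $T'$.

*Proof.* For forests $F,F'$, let $\Phi(F,F')=\sum_C1/\pi(C)$, summed over forests whose members occur as subtrees in both $F$ and $F'$. We prove
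$$\mathbb E[X(F)X(F')]\le\Phi(F,F')$$
by induction on the total number of nodes. The lemma follows by taking the children of $T$ and of $T'$.

Two empty forests give equality. Otherwise choose $U\in F\cup F'$ with the longest span, say $U\in F$. No other member contains $U$ as a subtree, so the coin of $U$ affects only the factor $X(U)$. Let $F_U$ be $F$ with $U$ replaced by its children, or deleted if it has none.

If $U\notin F'$, then (2) shows that the expectation equals $\mathbb E[X(F_U)X(F')]$. By induction this is at most $\Phi(F_U,F')\le\Phi(F,F')$.

If $U\in F'$, then $Y(U)$ is independent of the remaining factors, since their spans are disjoint from that of $U$. By (2) the expectation is at most
$$\mathbb E[X(F_U)X(F'_U)]+\pi(U)^{-1}\,\mathbb E\big[X(F\setminus\{U\})X(F'\setminus\{U\})\big].$$
By induction, the first term is at most the part of $\Phi(F,F')$ with $U\notin C$. The second is at most the part with $U\in C$. □

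### A.3. Error of a Single Run

**Lemma 4.** Suppose that all items shorter than $I$ have valid scores and that $N\ge128mn^3/\epsilon^3$, where $0<\epsilon\le1$. Let $z>0$, let $0\le h(y)\le\varphi(p_I(y)/z)$ and put $Z=\sum_yh(y)$. Then
$$\mathbb E\Big|\sum_yW(y)h(y)-Z\Big|\le\epsilon\sqrt{Z\,R_I(z)}.$$

*Proof.* Write $p=p_I$ and $R=R_I(z)$. For a tree $T$ for $I$ with yield $y$, let $a(T)=h(y)w(T)/p(y)$. The estimate equals $\sum_Ta(T)Y(T)$, and $\sum_Ta(T)=Z$.

*Step 1: Removing atypical trees.* Let $\tau$ be a set of items whose spans are pairwise disjoint and strictly contained in that of $I$. Let $p_\tau(y)$ be the total weight of trees for $I$ that have yield $y$ and contain every item of $\tau$. Write $y=(c,u)$, where $u=(u_J)_{J\in\tau}$ lists the substrings on these spans and $c$ lists the remaining characters. Cutting each tree at $\tau$ gives
$$p_\tau(c,u)=o_\tau(c)\prod_{J\in\tau}p_J(u_J)\le p(c,u),\tag{3}$$
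where $o_\tau(c)$ is the total weight of the remaining partial trees.

Put $\Gamma=8mn^2/\epsilon$. Call a tree with yield $y$ *atypical* if it contains a nonempty such $\tau$ with $p_\tau(y)<\Gamma^{-|\tau|}p(y)$. By a union bound, the atypical trees with yield $y$ have total weight at most
$$p(y)\big((1+1/\Gamma)^{mn^2}-1\big)\le\epsilon\,p(y)/4.$$
Since $\mathbb E|Y(T)-1|\le2$, they contribute at most $\epsilon Z/2$ to the expected error.

*Step 2: The influence of a forest.* For a nonempty forest $C$, let $a(C)$ be the sum of $a(T)$ over typical trees having all members of $C$ as proper subtrees. We claim that
$$a(C)\le R\,(\Gamma/N)^{|C|}\,\pi(C).\tag{4}$$

Write $C=\{U_J\}_{J\in\tau}$, where $U_J$ is a tree for $J$ with yield $u_J$. Put $\omega=\prod_Jw(U_J)/p_J(u_J)$. The trees that contain $C$ and have yield $y=(c,u)$ have total weight $\omega\,p_\tau(y)$. If any of them is typical, then $\theta:=p_\tau(y)/p(y)\ge\Gamma^{-|C|}$. In that case (1) gives
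$$\theta h(y)\le\theta\,\varphi\!\left(\frac{p_\tau(y)}{\theta z}\right)\le\Gamma^{|C|}\varphi(p_\tau(y)/z).$$
Summing over $c$, we obtain
$$a(C)\le\Gamma^{|C|}\,\omega\sum_c\varphi(p_\tau(c,u)/z).\tag{5}$$

Next, let $u'$ range over all choices of substrings on the spans of $\tau$. By (1) and (3),
$$\begin{aligned}\varphi\!\left(\frac{p_\tau(c,u)}{z}\right)\prod_JR_J(p_J(u_J))&=\sum_{u'}\varphi\!\left(\frac{p_\tau(c,u)}z\right)\prod_J\varphi\!\left(\frac{p_J(u'_J)}{p_J(u_J)}\right)\\&\le\sum_{u'}\varphi\!\left(\frac{p_\tau(c,u')}z\right)\le\sum_{u'}\varphi\!\left(\frac{p(c,u')}z\right).\end{aligned}$$
Summed over $c$, the right side equals $R$. Because the scores are valid, the sum in (5) is therefore at most $R\prod_Js_J(u_J)$. Since $\pi(C)=N^{|C|}\omega\prod_Js_J(u_J)$, this proves (4).

*Step 3: The variance.* Each tree has fewer than $2n$ proper subtrees. By Lemma 3 and (4), the contribution of the typical trees has variance at most
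$$\sum_{C\ne\emptyset}\frac{a(C)^2}{\pi(C)}\le R\sum_{C\ne\emptyset}(\Gamma/N)^{|C|}a(C)\le RZ\big((1+\Gamma/N)^{2n}-1\big)\le\frac{\epsilon^2RZ}4.$$
The last step uses $2n\Gamma/N\le\epsilon^2/8$. The total expected error is thus at most $\frac\epsilon2\sqrt{RZ}+\frac\epsilon2Z$, and $Z\le R$. □

### A.4. Computing the Scores and the Final Estimate

**Amplification.** Use Lemma 4 with accuracy $\epsilon/5$. Cut off any run that forms more than $20Q$ candidates, and let it return $W=0$. By Markov's inequality, a run has error above $\epsilon\sqrt{ZR_I(z)}$ with probability at most $1/5+1/20=1/4$. By Hoeffding's inequality, the median of $k$ independent runs exceeds this error with probability at most $e^{-k/8}$. The runs do not depend on $h$ or $z$, so the same stored runs serve every query.

**Scores.** Process the items by increasing length, using fresh coins for each. For an item $I$, store $k$ runs with $\epsilon=1/2$. Given $u$, take $z=p_I(u)$ and $h(\cdot)=\varphi(p_I(\cdot)/z)$, so that $Z=R_I(z)\in[1,\sigma^n]$. Let $\hat R$ be the median estimate, clipped to this interval. Define $s_I(u)$ to be the smallest integer power of two that is at least $3/(2\hat R)$.

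If $\hat R\in[Z/2,3Z/2]$, then $1\le s_I(u)Z\le6$. Conditional on the earlier scores being valid, $s_I$ is therefore valid except with probability $\sigma^ne^{-k/8}$.

**Final estimate.** For each $\ell\le n$, store $k$ fresh runs of accuracy $\epsilon$ for the item $(S,1,\ell)$. Given $x$, take $z=p_x$ and $h(y)=\mathbf 1[y\preceq x]\le\varphi(p_y/z)$. Let $\hat G(x)$ be the sum of the $n$ medians. If all of them are accurate, Cauchy–Schwarz bounds the total error by $\epsilon\sqrt{G_n(x)R(x)}$. A union bound over all items and all strings shows that $k=O(n\log(\sigma+1)+\log(mn/\delta))$ suffices.

**Running time.** The cutoff bounds the size of every run. Evaluating a score only reads the stored lists for that item. Scores have $O(n\log(\sigma+1))$ bits, and each nonzero $X(T)$ is a product of at most $n$ inverse rates. Hence all numbers have polynomial bit length, and Theorem 5 follows. □

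## Appendix B. Complete Proofs for Anchored Grammars

*Proof of Lemma 1.* Call an item $(A,i,j)$ *rare* if $p_A(y_i\cdots y_j)<1/t$. The root of every tree for $y$ is rare, so every such tree has a rare node with no rare child. The yield of that node is a single character or a concatenation of two $t$-popular strings. It therefore lies in $F_t$.

There are at most $mn^2$ items. Hence some rare item $(A,i,j)$, with substring $u\in F_t$, occurs in trees for $y$ of total weight at least $p_y/(mn^2)$. Write $y=vuv'$. That weight equals $o\cdot p_A(u)$, where $o$ is the total weight of partial trees deriving $vAv'$ from $S$. Since $p_A(u)<1/t$, we have $o>tp_y/(mn^2)$.

Now attach a tree for $d_A$ to each of these partial trees. Distinct choices give distinct trees for $y'=vd_Av'$. Thus $p_{y'}\ge o\kappa>b\,p_y$. □

*Proof of Lemma 2.* Let $t=bmn^2/\kappa$. At most $t$ passwords have $p_y\ge1/t$. For any other $y$ being counted, Lemma 1 gives $y'$ with $p_{y'}>p_x$. There are fewer than $G(x)$ choices for $y'$, and $y$ is determined by $(y',|v|,A,u)$. The count is therefore at most
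$$t+G(x)\,nm(\sigma+m^2t^2)\le3\sigma nm^3t^2G(x)=\Lambda b^2G(x).$$
For the second claim, use $\varphi(a)=\int_0^1\mathbf 1[a\ge\sqrt z]\,dz$. This gives
$$R(x)\le\int_0^1\min\big\{(\sigma+1)^n,\ \Lambda G(x)/z\big\}\,dz\le1+\Lambda G(x)\,n\ln(\sigma+1)\le\Lambda H\,G(x).\qquad\square$$

**Lemma 5.** If $M$ has expected size at most $L$ and $p_y\ge q$, then $|y|\le2L^2(1+\ln(1/q))$.

*Proof.* Let $e_A\le L$ be the expected number of nodes in a derivation from $A$. Let $V_{A,d}$ count its nodes at depth less than $d$, and put $\theta=1/(2L^2)$. We show by induction on $d$ that $\mathbb Ee^{\theta V_{A,d}}\le e^{2\theta e_A}$. The case $d=0$ is immediate.

Let $\xi=e_B+e_C$ if the first rule is $A\to BC$, and let $\xi=0$ if it is terminal. Then $\xi\in[0,2L]$ and $\mathbb E\xi=e_A-1$. The induction hypothesis and Hoeffding's lemma give
$$\mathbb Ee^{\theta V_{A,d+1}}\le e^\theta\,\mathbb Ee^{2\theta\xi}\le e^{\theta+2\theta(e_A-1)+2\theta^2L^2}=e^{2\theta e_A}.$$
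Let $d\to\infty$. Every tree for $y$ has at least $|y|$ nodes, so $p_ye^{\theta|y|}\le e^{2\theta L}\le e$. □

*Proof of Theorem 3.* Choose $n=\lceil2L^2(1+\ln(1/q))\rceil$. By Lemma 5, every $x$ with $p_x\ge q$ has $|x|\le n$ and $G_n(x)=G(x)$. Apply Theorem 5 with accuracy $\epsilon/(3\sqrt{\Lambda H})$. By Lemma 2, with probability at least $1-\delta$ all these passwords satisfy
$$|\hat G(x)-G(x)|\le\epsilon G(x)/3.$$
Set $\mathsf{LB}=\hat G/(1+\epsilon/3)$ and $\mathsf{UB}=\hat G/(1-\epsilon/3)$. These enclose $G$, and their ratio is at most $1+\epsilon$. □

*Proof of Theorem 6.* Take the same $n$ and let $t=mn^2/\kappa$. We first list the $t$-popular strings by a prefix search, as in [9]. For each $A$ and each $\ell\le n$, extend only those prefixes whose length-$\ell$ completions have total $p_A$-weight at least $1/t$. There are at most $t$ such prefixes of each length, and the inside algorithm computes their weights. This also constructs $F_t$.

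Call $y$ a *neighbor* of $y'$ if it is obtained by replacing one substring of $y'$ with a member of $F_t$. Start a priority queue, ordered by $\preceq$, with the $t$-popular strings satisfying $p_y\ge q$. Repeatedly output its first element, and insert that element's previously unseen neighbors with $p_y\ge q$.

By Lemma 1 with $b=1$, the next password in guessing order is either $t$-popular or a neighbor of a strictly more probable password. By induction it is already in the queue. Each step examines at most $n^2|F_t|$ neighbors, and each queue or dictionary operation takes polynomial time. □

## Appendix C. Complete Proof of Theorem 7

**The estimator.** For $i\le n$ let $R_i(z)=\sum_{|u|=i}\varphi(p_u/z)$. Call $s_i$ valid if $1\le s_i(u)R_i(p_u)\le6$ for all $u$ of length $i$.

A run with target length $\ell$ starts from the empty string, with weight $X=1$. It extends each survivor $u$ by every character $c$ and sets $Y(uc)=X(u)$. At lengths below $\ell$ it resamples as in Appendix A.1, with rate $\pi(u)=Ns_{|u|}(u)$. At length $\ell$ it outputs $W(y)=Y(y)$. Then $\mathbb EW(y)=1$, and with valid scores the expected number of candidates is at most $6n\sigma NH$.

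**The variance.** By (2),
$$\mathbb E[W(y)W(y')]\le1+\sum_u1/\pi(u),$$
where $u$ ranges over the nonempty proper prefixes common to $y$ and $y'$.

Let $0\le h(y)\le\varphi(p_y/z)$ on strings of length $\ell$. Put $Z=\sum_yh(y)$ and $a(u)=\sum_vh(uv)$. For $|u'|=|u|$, smoothness gives $p_{uv}\,p_{u'}/p_u\le K^2p_{u'v}$. By (1),
$$\varphi(p_{uv}/z)\,\varphi(p_{u'}/p_u)\le K^4\varphi(p_{u'v}/z).$$
Summing over $u'$ and $v$ yields $a(u)R_{|u|}(p_u)\le K^4R_\ell(z)$. Therefore
$$\mathrm{Var}\Big(\sum_yW(y)h(y)\Big)\le\sum_{1\le|u|<\ell}\frac{a(u)^2}{\pi(u)}\le\frac{nK^4R_\ell(z)Z}N.$$

For $N\ge nK^4/\epsilon^2$ this gives the conclusion of Lemma 4. Appendix A.4 now applies with lengths in place of items. With probability at least $1-\delta$, it gives $|\hat G(x)-G(x)|\le\epsilon\sqrt{G(x)R(x)}$ for all $x$.

**Bounding $R(x)$.** Fix $b\ge1$, put $t=bK$, and consider the strings $y$ with $p_y\ge p_x/b$. At most $t$ of them have $p_y\ge1/t$.

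Write any other such string as $y=uv$, where $v$ is its shortest nonempty suffix with $p_v<1/t$. Deleting the first character of $v$ leaves either the empty string or a string of score at least $1/t$. So there are at most $\sigma(t+1)$ choices for $v$. Either $u$ is empty or
$$p_u\ge\frac{p_y}{Kp_v}>b\,p_y\ge p_x,$$
so there are at most $G(x)$ choices for $u$.

The total count is at most $3\sigma Kb\,G(x)\le3\sigma Kb^2G(x)$. The integral in the proof of Lemma 2 then gives $R(x)\le3\sigma KH\,G(x)$. Run the estimator with accuracy $\epsilon/(3\sqrt{3\sigma KH})$, and define $\mathsf{LB}$ and $\mathsf{UB}$ as in the proof of Theorem 3. □
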